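# Optimal Regret for Bandits That Remember Only Their Last $r$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Robbins' finite-memory bandit problem, in which a learner without a clock chooses each arm from its last $r$ actions and rewards alone. For any fixed number $K$ of Bernoulli arms with means in $[1/4,3/4]$, we show that the minimax regret over $T$ rounds is
$$\sqrt T+\min\Big\{\frac T{2^r},\,T^{2/3}\Big\}+\frac{T}{K^r\min\{\log T,\,2^r\}}$$
up to a factor polynomial in $r$ and independent of $T$. The learner follows a schedule fixed in advance and departs from it to inform its later selves about rewards they will not see. The shortest window that permits $\tilde O(\sqrt T)$ regret has length $(\frac12+o(1))\log_2T$ for every $K$. With three or more arms, the regret stays at $T^{2/3}$ over a whole range of window lengths.

## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $K$ arms and receives a random reward. Its regret is the expected reward lost by not always pulling the best arm. Algorithms such as UCB [2] have worst-case regret $\tilde O(\sqrt T)$, and they rely on statistics of the entire past.

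In 1956, Robbins [14] asked how well one can do when each choice depends only on the last $r$ pulls and their outcomes. The same restriction applies to a sequence model that acts through a sliding context window. The classical work on this question concerns the limiting average reward with two arms. It does not say how much regret a window of length $r$ forces in $T$ rounds, or how long a window is needed to compete with UCB. Schneider and Vodrahalli [16], who study bounded recall under full information, also raise the question of bandit feedback.

We view the learner as a team with one player per round. A player sees the actions of its recent predecessors, but some of the rewards behind those actions have already left the window. This is the reward asymmetry treated by Chang and Lu [6] in multiplayer bandits. Their players agree on a cyclic schedule, and a player reports private evidence against an arm by departing from it. We use this device to send information across time.

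**Our Contributions.** We determine the minimax regret for every horizon, every window length and every fixed $K$, up to a factor polynomial in $r$. The upper bound comes from one algorithm, `Duel-Schedule`, whose pulls spell out the score of a duel between two arms. It can write the score with the two competing arms, with all $K$ arms, or with the rewards as well as the arms. The lower bound shows that the best of these three choices is always optimal up to that factor. To our knowledge, this finite-horizon trade-off was not known even for two arms.

**Related Work.** Isbell [11] and Smith and Pyke [17] improved the long-run reward of Robbins' rule. Their rules already use the pattern of recent pulls as memory. Samuels [15] showed that randomization improves these rules further. Cover [7] showed that a rule with a clock can attain the optimal long-run reward.

Cover and Hellman [8, 10] solved long-run problems for automata whose states can be rewritten freely; see the survey [3]. We borrow their counter with rarely exited end states. Our lower bound extends their method of ordering states by likelihood ratio. A window differs from their automata because it contains random rewards that the learner cannot choose.

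Lehrer and Solan [13] constructed bounded-recall strategies with almost no regret. De Bruijn sequences, which we also use, appear in bounded-recall games in [12]. Schneider and Vodrahalli [16] found the optimal per-round regret $\Theta(r^{-1/2})$ for adversarial full-information learning when the window holds only rewards. Bandits with limited writable storage are studied in [5, 18]. Communication through arm choices also appears in collision models [4].

## 2 Preliminary

Arm $i\in[K]$, where $K\ge2$, gives independent rewards in $[0,1]$ with mean $p_i$. Its gap is $\Delta_i=\max_jp_j-p_i$. In round $t$ the learner pulls $a_t$ and observes only that arm's reward.

The *window* is the list of the last $r$ (arm, reward) pairs, or the whole history if it is shorter. A *rule with memory $r$* maps the window to a distribution for the next arm. The map may depend on $K,r,T$, but it is the same in every round and uses fresh randomness. Its regret is
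$$R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$
Let $R^*(T,r)$ be the infimum, over these rules, of the worst regret on Bernoulli instances with means in $[1/4,3/4]$.

Throughout, $r,T\ge2$, $\log$ has base 2, and $\ln$ is the natural logarithm. The letter $C$ denotes constants that depend only on $K$. Put
$$X=\frac{T}{K^r\min\{\log T,2^r\}},\qquad \Phi=\sqrt T+\min\{T/2^r,T^{2/3}\}+X.$$

## 3 Main Results

We describe the algorithm as a walk on a directed graph whose vertices are labelled by arms. Lemma 5 will turn this walk into a rule with memory $r$.

Let $n$ be the least multiple of $2K$ with $n\ge r$. A *segment* is a directed path of $n$ vertices, always entered at its first vertex. For each arm $i$ there is a *rest vertex* $o_i$ labelled $i$. Each ordered pair $(i,j)$ of distinct arms has its own segments $D_0,\dots,D_H$, where $H\ge2$. We call $i$ the *incumbent* and $j$ the *challenger*.

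The segments of a pair use either the *narrow* alphabet $\{i,j\}$ or the *wide* alphabet $[K]$. Write $q\in\{2,K\}$ for its size. Each segment is *balanced*: every arm of the alphabet labels exactly $n/q$ of its vertices.

> **Algorithm 1: `Duel-Schedule`**
>
> Parameters: $H$, $\rho\in(0,1)$, an alphabet, and a step type (short or long).
>
> 1. Start at $o_1$. In each round, pull the label of the current vertex and then move.
> 2. At $o_i$, stay with probability $1-\rho$. Otherwise draw $j\ne i$ uniformly and begin a *duel* by entering $D_1$ of the pair $(i,j)$.
> 3. After $D_0$, go to $o_i$. After $D_H$, go to $o_j$.
> 4. After $D_h$ with $0<h<H$:
>    - **Short steps.** Let $y_i,y_j$ be the latest rewards of arms $i,j$. Enter $D_{h+1}$ with probability $(1+y_j-y_i)/2$, and $D_{h-1}$ otherwise.
>    - **Long steps.** Choose a sign $\pm$ uniformly and run the test below. Enter $D_{h\pm1}$ if it is passed, and $D_h$ if it is vetoed.

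Long steps are used only with Bernoulli rewards and the wide alphabet. They have a parameter $L=2^\ell\ge2$ and need further segments $E_h^\pm,F_h^\pm$ for each pair and level. For short steps we set $L=1$.

Let $(z_m)_{m\in\mathbb Z}$ be a binary de Bruijn sequence of order $\ell$. It has period $L$, and each $\ell$-bit string occurs once per period. Index it so that $z_{1-\ell}=\dots=z_0=1$. In $F_h^\pm$, mark one vertex labelled $j$ and two labelled $i$. The other $n-3$ vertices are *counting* vertices.

The test plays $E_h^\pm$ once and then plays $L$ laps of $F_h^\pm$. It has three requirements.

- **(a)** Every reward in $E_h^\pm$ is 1.
- **(b)** The $m$-th counting pull has reward $z_m$.
- **(c)** In each lap, the first marked $i$ and the marked $j$ have rewards $(0,1)$ for sign $+$, and $(1,0)$ for sign $-$.

The second marked $i$ is unconstrained and serves only to make the number of counting vertices odd. Requirement (a) is checked after each half of $E_h^\pm$. The others are checked after every pull. At the first failed check, the learner *vetoes* the test by leaving its schedule for $D_h$.

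### 3.1 Example

Suppose arm 2 challenges arm 1, and $D_1$ is labelled $12212112$. If the last two rewards are $0,1$, a short step leads to $D_2$. Those rewards soon leave the window. A later player still recognizes the labels of $D_2$, and so knows that the challenger has gained a point.

For a long step, take $n=8$ and $\ell=2$, so that $z_1z_2\dots=00110011\dots$. The five counting rewards in the four laps must be
$$00110,\qquad 01100,\qquad 11001,\qquad 10011.$$
Every lap pulls the same arms, so the rewards identify the lap. No player sees the whole test. The fact that the schedule is still being followed tells each player that all earlier checks succeeded.

### 3.2 Discussion

Up to polynomial factors in $r$, the narrow alphabet holds $2^r$ scores. Writing with it costs little when both competitors are nearly optimal. The wide alphabet holds $K^r$ scores but may use very poor arms. Resolving a gap $\Delta$ then costs about $\Delta^{-2}$, while ignoring it costs $\Delta T$. These costs balance at $T^{2/3}$.

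Long steps multiply the resolution by $L$ but take time exponential in $L$. The horizon therefore limits $L$ to about $\log T$, and the window limits it to about $2^r$. This gives five regimes, of which the third disappears when $K=2$.

| Window length | Regret, up to $r^{\pm C}$ |
|---|---|
| $r\le\log\log T$ | $T/(2K)^r$ |
| $\log\log T\le r\le\frac13\log_KT$ | $T/(K^r\log T)$ |
| $\frac13\log_KT\le r\le\frac13\log T$ | $T^{2/3}$ |
| $\frac13\log T\le r\le\frac12\log T$ | $T/2^r$ |
| $r\ge\frac12\log T$ | $\sqrt T$ |

In particular, the long-run per-round regret of about $(2K)^{-r}$ is reached only at horizons doubly exponential in $r$.

### 3.3 Regret Bounds

**Theorem 1.** We have $R^*(T,r)\le r^C\Phi$. Moreover, there is a rule with memory $r$ that satisfies
$$R_T\le r^C\big(\sqrt T+\min\{T/2^r,T^{2/3}\}+T/K^r\big)$$
for all reward distributions on $[0,1]$.

**Theorem 2.** For an absolute constant $c>0$,
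$$R^*(T,r)\ge c\max\Big\{\sqrt T,\ \frac T{(2K)^r},\ \frac T{rK^r\log T},\ \frac{\min\{T/2^r,T^{2/3}\}}{(r\log T)^2}\Big\}.$$
Consequently $R^*(T,r)\ge r^{-C}\Phi$.

A rule can ignore part of its window. The theorems therefore show that regret $\sqrt T\,(\log T)^{O(1)}$ is attainable exactly when $r\ge\frac12\log T-O(\log\log T)$. This holds for our Bernoulli class and for general rewards in $[0,1]$.

## 4 Proofs

We begin with the behaviour of a single duel.

**Lemma 3.** Let a simple random walk start at 1, move up with probability $u$, and stop at $0$ or $H$. Put $w=(1-u)/u$. The probability $s$ of stopping at $H$ and the number $N$ of steps satisfy
$$s=\frac1{1+w+\dots+w^{H-1}},\qquad(2u-1)\,\mathbb EN=Hs-1,\qquad\mathbb EN\le2H.$$

*Proof.* The identities are the gambler's ruin formulas [9, Ch. XIV]. If $u=1/2$, then $\mathbb EN=H-1$. If $u>1/2$, then $s-(1-w)=sw^H\le1/H$, so $\mathbb EN\le H/u$. If $u<1/2$, then $Hs\ge w^{-(H-1)}\ge1-H(1-1/w)$, so $\mathbb EN\le H/(1-u)$. ∎

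**Lemma 4.** In a duel, put $x=p_j-p_i$. For long steps, assume all means lie in $[1/4,3/4]$. The changes of level form a walk as in Lemma 3, with $w\le e^{-Lx}$ if $x\ge0$ and $w\ge e^{-Lx}$ if $x\le0$. Given the past, each change takes at most $\tau$ rounds in expectation, where $\tau=n$ for short steps and $\tau=2^{7nL}$ for long steps.

*Proof.* For short steps, $w=(1-x)/(1+x)$, which gives the claim.

For long steps, $n-3$ is coprime to $L$. Over $L$ laps, each counting vertex is therefore required to give $L/2$ ones and $L/2$ zeros. The segments are balanced, so requirements (a) and (b) contribute the same factor $G>0$ to the passing probability for both signs. The two passing probabilities are
$$G\,[p_j(1-p_i)]^L\quad\text{and}\quad G\,[p_i(1-p_j)]^L.$$
The bounds on $w$ follow because $\ln(p/(1-p))$ has derivative at least 1.

An attempt, including $D_h$, takes at most $n(L+2)$ rounds. It passes with probability at least $4^{-n(L+1)}$. The expected duration is thus at most $n(L+2)4^{n(L+1)}\le2^{7nL}$. ∎

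We use the following form of the Lovász local lemma, obtained from [1, Lemma 5.1.1] with $x_A=2\Pr(A)$. Consider finitely many events determined by independent variables. Suppose that, for each event $A$, the events sharing a variable with $A$, including $A$, have probabilities summing to at most $1/4$. Then with positive probability none occurs.

**Lemma 5.** There are $C_0,r_0$, depending only on $K$, with the following property. Let $r\ge r_0$, $k=\lceil C_0\log r\rceil$ and $H\le q^r/r^{C_0}$. For long steps, let $\ell\le r-k-4$. Then there are balanced labels for which Algorithm 1 has the same law of actions and rewards as a rule with memory $r$.

*Proof.* We take $r_0$ large enough that $k\le r/2$, $n/2\le r-k$ and $n-r+k<n/K$. A *walk* will mean a walk with $r$ vertices in the algorithm's graph. A *piece* is a segment or a rest vertex.

*Step 1: counting walks.* A walk that enters a $D$-segment ends there, since $n\ge r$. Hence it visits at most three pieces, the longest patterns being $(D,o,D)$, $(D,E,D)$ and $(E,F,D)$. It is determined by these pieces, its first vertex, and the times at which it changes piece. Each piece is adjacent to $O(K)$ others, so at most $d=Cn^3$ walks meet a given piece.

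No walk repeats a non-rest vertex, because every cycle through such a vertex contains a whole segment.

*Step 2: two walks that differ at position $r-k$ differ in at least $k$ positions.* Consider the maximal interval of disagreement containing $r-k$. If it starts at position 1, its length is at least $r-k\ge k$.

Otherwise it starts with two different successors of one vertex. At least one of them is the first vertex of a $D$- or $E$-segment. That walk stays in the segment for $n/2$ vertices, or until the walk ends. The other walk cannot join it during this time, since every non-first vertex of a segment has a unique predecessor. So the interval has length at least $n/2\ge k$ or reaches position $r$. Either case proves the claim.

*Step 3: choosing labels.* Give the segments independent, uniformly random balanced words. For each pair of walks differing at position $r-k$, call the event that their labels agree *bad*. A bad event involves at most six segments. A uniformly random word is balanced with probability at least $(n+1)^{-K}$, since the balanced type is the most likely type. We may therefore bound each bad event using independent uniform letters, at the cost of a factor $(n+1)^{6K}$.

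Suppose the walks share no segment and one of them avoids the rest vertices. By Step 1, their labels agree with probability at most $q^{-r}$.

For any other pair, consider the positions where the vertices differ. If both vertices at such a position are rest vertices, the labels cannot agree. Otherwise, note that each non-rest vertex occurs in at most two positions. By Step 2 we can select at least $k/3$ of these positions with disjoint sets of non-rest vertices. The labels thus agree with probability at most $2^{-k/3}$. Each walk belongs to at most $(K+3)d$ pairs of this second kind.

There are at most $CH$ pieces. The bad events involving a given segment therefore have total probability at most
$$(n+1)^{6K}d^2\big(CHq^{-r}+(K+3)2^{-k/3}\big).$$
This is at most $1/24$ when $C_0$ and $r_0$ are large. By the local lemma, some labelling avoids every bad event. Fix it. If $v_t$ is the vertex in round $t\ge r$, then the last $r$ arms determine $v_{t-k}$.

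*Step 4: the law of each move depends only on the current vertex and the last $r-k$ rewards.* For short steps, both competitors occur among the last $r-k$ vertices of $D_h$, because $n/q>n-r+k$. Each check of (a) uses $n/2\le r-k$ rewards. Each check of (c) uses the current reward.

For (b), the vertex determines the counting index modulo $n-3$. No veto has yet occurred, so the previous $\ell$ counting rewards determine the index modulo $L$. We locate these rewards by going backwards around $F$. In the first lap this reaches into $E$, whose rewards are all 1, in agreement with $z_{1-\ell},\dots,z_0$. The two residues determine the index modulo $L(n-3)$. They therefore determine the required reward and whether the last lap has ended. Only the last $\ell+4\le r-k$ rewards are used.

*Step 5: the rule.* Given the observed history through round $t$, the probability of a vertex sequence is proportional to the product of its move probabilities and the indicators that its labels are the observed arms. The reward likelihoods cancel, since they depend only on the arms.

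For $t\ge r$, all consistent sequences have the same $v_{t-k}$. The conditional law of $v_{t+1}$ thus depends only on the factors from time $t-k$ onwards. By Steps 3 and 4, these factors are fixed functions of the window. For $t<r$, the window is the whole history. The rule samples $a_{t+1}$ from this conditional law, which reproduces the law of the algorithm. ∎

**Proof of Theorem 1.** Increase $r_0$ as needed below. For $r<r_0$, both claims follow from $R_T\le T$. Assume $r\ge r_0$.

*Regret at rest.* Let $Y$ be the expected regret incurred at rest vertices. Put $\varepsilon=\ln(LH)/(L(H-1))$. By Lemmas 3 and 4, a challenger better by $x>0$ wins with probability at least $1-e^{-x}\ge x/2$. A challenger worse by more than $\varepsilon$ wins with probability at most $1/(LH)$.

List the arms by decreasing mean and cut the list at the first consecutive difference exceeding $\varepsilon$. Call the arms before the cut *good*. If there is no cut, all arms are good. Good arms have gaps at most $K\varepsilon$. Let $Y'$ be the part of $Y$ due to the remaining arms.

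Consider the duels launched by round $T$, allowing the last one to finish. In expectation, at most $\rho T/(LH)$ of them move the incumbent out of the good set. The number moving it into the good set exceeds the number moving it out by at most one. Each rest round at an arm $i$ that is not good launches a successful challenge by a best arm with probability at least $\rho\Delta_i/(2K)$. Hence
$$\frac{\rho Y'}{2K}\le1+\frac{\rho T}{LH},$$
and so
$$Y\le K\varepsilon T+Y'\le C\Big(\frac{T\log(LH)}{LH}+\frac1\rho\Big).\tag{1}$$

Write $H_q=\lfloor q^r/r^{C_0}\rfloor$, which is at least 2.

*Narrow alphabet, short steps.* A duel lasts $n(N+1)$ rounds, each costing at most $\Delta_i+\max\{-x,0\}$. Lemma 3 gives $\mathbb EN\le2H$, and also $|x|\,\mathbb EN\le1$ when $x<0$. The duel therefore costs at most $3nH\Delta_i+2n$ in expectation. Summing over launches gives
$$R_T\le(1+3nH\rho)Y+2n\rho T.$$
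Take $\rho=1/(nH)$ and $H=\min\{H_2,\lceil\sqrt T\rceil\}$. By (1),
$$R_T\le C\Big(\frac{T\log H}H+nH\Big)\le r^C\Big(\frac T{2^r}+\sqrt T\Big).\tag{2}$$

*Wide alphabet.* A duel lasts at most $2H\tau+n\le3H\tau$ rounds in expectation, so $R_T\le Y+3\rho TH\tau$. Taking $\rho=(TH\tau)^{-1/2}$ gives
$$R_T\le C\Big(\frac{T\log(LH)}{LH}+\sqrt{TH\tau}\Big).\tag{3}$$
With short steps and $H=\min\{H_K,\lceil T^{1/3}\rceil\}$, this yields
$$R_T\le r^C\big(T/K^r+T^{2/3}\big).\tag{4}$$
Bounds (2) and (4) hold for all rewards in $[0,1]$. Choosing the better one proves the second claim.

For the first claim, it remains to replace $T/K^r$ by $X$ in (4). If $\log T<r^2$, this only changes $C$. Otherwise use long steps with $H=H_K$. Let $L$ be the largest power of two not exceeding
$$\min\{\log T/(42n),\ 2^{r-k-4}\}.$$
For large $r_0$ we have $L\ge2$, $\tau\le T^{1/6}$ and $H\le K^r\le T^{1/6}$. Also $L\ge r^{-C}\min\{\log T,2^r\}$ and $\log(LH)\le Cr$. Thus (3) gives $R_T\le r^C(X+T^{2/3})$. Together with (2), this proves the first claim. ∎

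For the lower bound, we compare two irreducible Markov chains on one finite state set with the same possible transitions. Let $\mu,\nu$ be their stationary laws, and put $V=\ln(\mu/\nu)$.

For $a<b$, the *band* $(a,b)$ is the set of states with $a<V<b$. A *crossing* is a path from $\{V\le a\}$ to $\{V\ge b\}$, or in the reverse direction, whose interior lies in the band. Its *weight* under a chain is the stationary probability that this path starts at time 0.

**Lemma 6.** Assume the following.

1. From every state, both chains move to a state $\varnothing$ with probability $4/T$, and $V(\varnothing)\le0$.
2. $\sum_v\min\{\mu(v),\nu(v)\}\le1/4$.
3. Certain transitions are designated *informative*. Their probabilities under the two chains differ by a factor of at most $e^\lambda$, where $\lambda\ge4/T$. All other transition probabilities agree.

Let $J\ge1$ and $0\le a<b\le1/2$ with $b-a=3\lambda J$. Under at least one chain, the crossings with more than $J$ informative transitions have total weight greater than $T^{-2}$.

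*Proof.* Under each chain, upward and downward crossings have equal total weight. To see this, let $I_t$ indicate that the first state outside the band at or after time $t$ lies above it. Then $I_1-I_0$ is $1$ when an upward crossing starts at time 0, $-1$ when a downward crossing does, and $0$ otherwise. Its mean is zero by stationarity. Denote the common weights by $\varphi_\mu$ and $\varphi_\nu$.

Assumption 2 gives $\mu(V<1/2)\le e^{1/2}/4<1/2$. Moves from $\{V\ge b\}$ to $\varnothing$ are downward crossings, so $\varphi_\mu\ge2/T$.

Suppose the conclusion fails. Comparing the weights of the remaining upward crossings, and then of the remaining downward crossings, gives
$$\varphi_\mu\le T^{-2}+e^{a+\lambda J}\varphi_\nu,\qquad\varphi_\nu\le T^{-2}+e^{-b+\lambda J}\varphi_\mu.$$
Since $a+\lambda J\le1/2$, these imply $(1-e^{-\lambda J})\varphi_\mu\le3T^{-2}$. But $\lambda J\le1/6$, so the left side is at least $(\lambda J/2)(2/T)\ge4T^{-2}$. This is a contradiction. ∎

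**Proof of Theorem 2.** For $0<\delta\le1/4$, consider two instances in which $(p_1,p_2)$ equals $(\frac12+\delta,\frac12-\delta)$ or its reverse. We complete them in two ways.

- **Setting I.** All other means are $1/2$. Every arm is called *live*.
- **Setting II.** All other means are $1/4$. Only arms 1 and 2 are live.

Every suboptimal arm has gap at least $\delta$. Put $\lambda=\ln\frac{1+2\delta}{1-2\delta}$, so that $4\delta\le\lambda\le5\delta$.

The relative entropy between the two instances over $T$ rounds is at most $2\delta\lambda T\le10\delta^2T$. For $\delta=1/(5\sqrt T)$, Pinsker's inequality bounds their total variation distance by $1/2$. In each round, the two probabilities of a suboptimal pull then sum to at least $1/2$. Hence $R^*(T,r)\ge\sqrt T/20$. This also proves all four displayed bounds for $T<8$.

Now let $T\ge8$ and $J=r\lceil2\log T\rceil$. We show that $R^*(T,r)\ge\delta T/100$ for each of
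$$\delta_1=\frac1{60(2K)^r},\qquad\delta_2=\frac1{210JK^r},\qquad\delta_3=\min\Big\{\frac1{210J^22^r},\frac1{(1000JT)^{1/3}}\Big\}.$$
We use Setting I for $\delta_1,\delta_2$ and Setting II for $\delta_3$. We may assume $\delta\ge1/T$, since otherwise the bound $\sqrt T/20$ suffices. Suppose, for a contradiction, that a rule has regret at most $\delta T/100$ on both instances.

*Step 1: the chains.* In Setting I, the state is the window and every pull is informative.

In Setting II, the state also includes the number of consecutive live pulls just made, capped at $J$. A pull is informative only if this counter equals $J$ before the pull. We modify both environments so that arms 1 and 2 have mean $1/2$ on all other pulls.

This modification is hard to detect. In the original environments, arms that are not live are pulled at most $\delta T/25$ times in expectation. Hence at most $J(1+\delta T/25)$ pulls are modified in expectation. Each contributes at most $4\delta^2$ to the relative entropy of the original law from the modified law. The total is at most $5J\delta^3T\le1/200$. The modification therefore changes the law of the first $T$ rounds by at most $0.05$ in total variation.

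In both settings, add restarts. With probability $\gamma=4/T$, the chain moves to the empty history $\varnothing$ instead of pulling. Keep only the states reachable from $\varnothing$. The two instances give irreducible chains with the same possible transitions.

Each stationary law is the law of the state after a random number of pulls, equal to $t\ge0$ with probability $\gamma(1-\gamma)^t$. Under either stationary law, the probability that the rule chooses a suboptimal arm is therefore at most
$$(1-\gamma)^T+\gamma\frac{T}{100}+0.05<\frac18.$$
The best arms of the two instances differ, so $\sum_v\min\{\mu(v),\nu(v)\}\le1/4$. Exchange the instances if necessary so that $V(\varnothing)\le0$. The assumptions of Lemma 6 now hold.

*Step 2: the case $\delta_1$.* Apply Lemma 6 with 1 in place of $J$. Every band of width $3\lambda$ in $[0,1/2]$ has a crossing with an interior state, so it is nonempty. There are at least $\lfloor1/(30\delta_1)\rfloor=2(2K)^r$ disjoint such bands. There are fewer than $2(2K)^r$ states, a contradiction.

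*Step 3: every band of width $3\lambda J$ in $[0,1/2]$ is large.* Here $\delta\in\{\delta_2,\delta_3\}$, so $\delta\le1/(2r)$. Call a state *full* if its window consists of $r$ live pulls. Suppose such a band $S$ contains at most $2^r/6$ full states.

From any state, the probability of reaching a given full state by $r$ consecutive live pulls is at most $(\frac12+\delta)^r\le e2^{-r}$, because all $r$ rewards are prescribed. Thus the next $r$ transitions are live pulls ending in $S$ with probability at most $e/6<1/2$.

Consider the two-sided stationary version of either chain. Let $\mathcal E$ be the event that the $J$ transitions ending at time 0 are all live pulls landing in $S$. Splitting them into blocks of length $r$ gives
$$\Pr(\mathcal E)\le2^{-J/r}\le T^{-2}.$$

A crossing $(v_0,\dots,v_m)$ with more than $J$ informative transitions has an informative transition out of some $v_t$ with $t\ge J$. Choose the first such $t$. The states $v_{t-J+1},\dots,v_t$ lie in $S$. They were reached by pulls, since $\varnothing\notin S$. These pulls were live: this is automatic in Setting I, and in Setting II the counter at $v_t$ equals $J$.

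Shift each such crossing so that $v_t$ occurs at time 0. This preserves its weight. The shifted events are disjoint, since time 0 is interior to at most one crossing, and each implies $\mathcal E$. Their total weight is therefore at most $T^{-2}$ under both chains, contrary to Lemma 6. So $S$ contains more than $2^r/6$ full states.

*Step 4: the cases $\delta_2,\delta_3$.* The number of full states is at most $Z$, where $Z=(2K)^r$ in Setting I and $Z=J4^r$ in Setting II. In both cases $\delta\le2^r/(210JZ)$. The number of disjoint bands covered by Step 3 is therefore at least
$$\Big\lfloor\frac1{30\delta J}\Big\rfloor\ge\Big\lfloor\frac{7Z}{2^r}\Big\rfloor\ge\frac{6Z}{2^r}.$$
Together they contain more than $Z$ full states, a contradiction. Since $J\le3r\log T$, the four displayed bounds follow.

Finally, the second and third bounds give $R^*(T,r)\ge cX/r$. If $T>(2K)^{3r}$, then $X\ge T/(2K)^r\ge T^{2/3}$, so $X$ dominates the middle term of $\Phi$. Otherwise $\log T\le Cr$, and the fourth bound gives that term up to a factor $Cr^4$. Hence $R^*(T,r)\ge r^{-C}\Phi$. ∎

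## 5 Conclusions and Future Work

We determined the finite-horizon minimax regret of Robbins' finite-memory bandit up to a factor polynomial in the window length. The optimal rules pass information to later rounds through their departures from a schedule. The horizon decides whether that schedule should use only the competing arms, all arms, or the rewards too.

Several questions remain. We have not determined the polynomial factor, whose exponent in our upper bound depends on $K$. Our rules know $T$, and their labels come from a probabilistic argument. The gain from long steps is proved only for Bernoulli means in $[1/4,3/4]$; for general rewards, our bounds may differ by a further factor of $\log T$. It would also be interesting to know whether the same five regimes appear when $K$ grows with $T$.
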